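# Levenberg–Marquardt method with non-smooth data spaces: counterexamples and exact conditions for the regularization property

Claude

*Autonomous unpublished manuscript*

**Abstract** Jin and Yang (Numer. Math. 133:655–684, 2016) proved that the Levenberg–Marquardt method with a uniformly convex penalty is a regularization method under a tangential cone condition and a null space condition, provided the data space is uniformly smooth. Keeping all their other hypotheses, we determine how far this smoothness can be relaxed. It cannot be dropped. For an injective quadratic operator with $L^1$ data and an $L^2+L^1$ penalty, the method converges for exact data but stays a fixed distance from the solution for arbitrarily small noise. We characterize the penalties for which the theorem holds in every Banach data space. Among penalties with a quadratic part, total variation and $\ell^1$ qualify, while $L^1$ and the non-negativity constraint in $L^2$ do not. We also characterize the data spaces in which the theorem holds for every uniformly convex penalty. These include $\ell^1$ and $c_0$, but not $L^1(0,1)$, $L^\infty(0,1)$ or $C[0,1]$.

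**Mathematics Subject Classification** 65J15 · 65J20 · 46B20

## 1 Introduction

A nonlinear inverse problem is commonly written as an equation
$$F(x)=y \tag{1.1}$$
between Banach spaces $\mathcal X$ and $\mathcal Y$, where only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are known. The basic requirement on an iterative solver is the regularization property: the stopped iterate should converge to a solution as $\delta\to0$.

Hanke [4] proved this property for a Levenberg–Marquardt scheme in Hilbert spaces. Jin and Yang [7] extended the scheme to Banach spaces and to a uniformly convex, possibly non-smooth, penalty $\Theta$. Their iteration is
$$x_{n+1}=\arg\min_x\Big\{\tfrac1p\|y^\delta-F(x_n)-L(x_n)(x-x_n)\|^p+\alpha_nD_{\xi_n}\Theta(x,x_n)\Big\}, \tag{1.2}$$
$$\xi_{n+1}=\xi_n+\alpha_n^{-1}L(x_n)^*j_n. \tag{1.3}$$
Here $1<p<\infty$, $L(x)$ is a linearization of $F$, $D_\xi\Theta$ is the Bregman distance, and $j_n$ is the image of the linearized residual under the duality mapping of $\mathcal Y$. Their main result [7, Theorem 4.7] gives the regularization property under Assumption 1 below, if in addition $\mathcal Y$ is uniformly smooth.

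The last hypothesis excludes $L^1$, the natural space for data with outliers [5]; the corresponding experiment in [7] uses $L^{1.1}$. One may suspect that it is an artefact of the proof. Convergence for exact data does not need it, and the minimizer in (1.2) depends continuously on the data in every Banach space.

The aim of this paper is to show that some such hypothesis is necessary and to identify it. All of the following statements refer to problems satisfying Assumption 1.

- For $\mathcal Y=L^1$ and $\Theta=\frac12\|\cdot\|_{L^2}^2+\|\cdot\|_{L^1}$, the regularization property fails for an explicit injective quadratic operator, however the admissible $\alpha_n$ and $j_n$ are chosen (Theorem 5.1).
- A penalty $\Theta$ yields the regularization property for all problems in all Banach data spaces if and only if it has property (P) of Definition 2.1 (Theorem 5.2). No differentiability or finiteness of $\Theta$ is assumed.
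- A data space $\mathcal Y$ yields the regularization property for all problems and all penalties if and only if it has the asymptotic smoothness property (S) of Definition 2.3 (Theorem 5.4).

Each characterization quantifies over the other ingredient; we do not classify individual pairs $(\Theta,\mathcal Y)$. We also show that no condition on the pair is needed if the operators $L(x)$ are compact or independent of $x$ (Theorem 4.4). Counterexamples must therefore avoid both situations.

The failure is a delayed effect. Small noise can put a perturbation of fixed size into $\xi_n$. A kink of $\Theta$ hides it from $x_n$, so the implicit step (1.2) does not react. The perturbation reaches the primal iterate only later, when the linearization has become almost blind to it. Property (S) restricts which perturbations can enter, and property (P) says that a hidden perturbation stays hidden.

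Implicit Newton methods whose penalty is a power of a smooth norm were analysed by Margotti and Rieder [13]. In that setting $\xi_n$ is a continuous function of $x_n$, and we claim no novelty for it. Uniformly convex penalties are treated in [12] under abstract assumptions on the inner iteration. Real and Jin [16] handle non-reflexive data spaces for the Landweber iteration under additional hypotheses on the linearizations. The Levenberg–Marquardt results of [11] and [6] concern Hilbert spaces and smooth spaces respectively. The iteratively regularized Gauss–Newton method, which accumulates no dual variable, has a convergence theory in general data spaces [9]. To our knowledge, neither a counterexample for (1.2)–(1.3) nor a necessary condition on $\Theta$ or $\mathcal Y$ has been given before.

Section 2 introduces (P) and (S). Section 3 formulates the method in an arbitrary data space. The positive results are proved in Sect. 4, and the counterexamples are constructed in Sect. 5.

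## 2 Preliminaries

All spaces are real, and $\mathcal X$ is always reflexive. We say that $w\in\mathcal Y^*$ *norms* $s\ne0$ if $\|w\|=1$ and $\langle w,s\rangle=\|s\|$.

A *penalty* is a proper, lower semi-continuous function $\Theta:\mathcal X\to(-\infty,\infty]$ such that
$$\Theta(tx'+(1-t)x)+t(1-t)\varphi(\|x'-x\|)\le t\Theta(x')+(1-t)\Theta(x),\qquad 0\le t\le1, \tag{2.1}$$
for some strictly increasing $\varphi$ with $\varphi(0)=0$. For the largest function satisfying (2.1), the quotient $\varphi(t)/t^2$ is non-decreasing [17, Sect. 3.5]. After enlarging $\varphi$ we may thus assume that $\varphi(t)\ge\varphi(1)t^2$ for $t\ge1$.

For $\xi\in\partial\Theta(x)$, the Bregman distance $D_\xi\Theta(x',x)=\Theta(x')-\Theta(x)-\langle\xi,x'-x\rangle$ is at least $\varphi(\|x'-x\|)$. It satisfies
$$D_{\xi_2}\Theta(x,x_2)-D_{\xi_1}\Theta(x,x_1)=-D_{\xi_1}\Theta(x_2,x_1)+\langle\xi_2-\xi_1,x_2-x\rangle. \tag{2.2}$$
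Let $G\xi$ be the unique minimizer of $\Theta-\langle\xi,\cdot\rangle$, so that $\xi\in\partial\Theta(x)$ if and only if $x=G\xi$. Then
$$\varphi(\|G\xi'-G\xi\|)\le D_\xi\Theta(G\xi',G\xi)\le\langle\xi'-\xi,G\xi'-G\xi\rangle. \tag{2.3}$$
It follows that $G$ is continuous, that $\Theta\circ G$ is bounded on bounded sets, and that
$$\|G\xi'-G\xi\|\le1+\|\xi'-\xi\|/\varphi(1), \tag{2.4}$$
$$\xi_k\rightharpoonup\xi\ \text{ and }\ G\xi_k\to x\quad\Longrightarrow\quad x=G\xi. \tag{2.5}$$

**Definition 2.1** A weakly null sequence $\{\zeta_k\}\subset\mathcal X^*$ is *hidden at* $\xi$ if $G(\xi+\zeta_k)\to G\xi$ in norm. The penalty has *property* (P) if every weakly null sequence that is hidden at one point of $\mathcal X^*$ is hidden at every point.

**Example 2.2** (a) A real-valued Fréchet differentiable penalty has (P). Its derivative is norm continuous, so a hidden sequence tends to zero in norm.

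(b) Let $\Theta=\frac12\|\cdot\|^2+H$. Here $H$ is a positive multiple either of the $\ell^1$ norm on $\ell^2$, or of the total variation on $L^2(\Omega)$ for a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. Then $\Theta$ has (P).

To see this, let $P_M$ be the projection onto the first $M$ coordinates, respectively the truncation at $\pm M$. Then $P_Mx\to x$ and $H(x)=H(P_Mx)+H(x-P_Mx)$. Moreover, $P_Mu_k\to P_Mu$ whenever $u_k\rightharpoonup u$ and $H(u_k)$ is bounded. For the total variation, these facts follow from the coarea formula and the compact embedding $BV\subset L^1$.

Let $\{\zeta_k\}$ be hidden at $\xi$, put $u_k=G(\xi'+\zeta_k)$, and take any subsequence with $u_k\rightharpoonup u$. The bounded sequence $a_k=\xi+\zeta_k-G(\xi+\zeta_k)$ consists of subgradients of $H$, so $\langle a_k,\cdot\rangle\le H$. Also $a_k'=\xi'+\zeta_k-u_k\in\partial H(u_k)$, and $a_k-a_k'-u_k$ converges in norm. Hence
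$$\begin{aligned}\|u_k-u\|^2&=\langle a_k-a_k',u_k-u\rangle+o(1)\\&\le H(u_k-P_Mu_k)+C\|P_Mu_k-u\|+H(u)-H(u_k)+o(1).\end{aligned}$$
Therefore $\limsup\|u_k-u\|^2\le H(u)-H(P_Mu)+C\|P_Mu-u\|$. Letting $M\to\infty$ gives $u_k\to u$, and $u=G\xi'$ by (2.5).

(c) On $L^2(0,1)$, the penalty $\frac12\|\cdot\|_2^2+\|\cdot\|_1$ does not have (P). Here $G\xi=\operatorname{sign}(\xi)(|\xi|-1)_+$, so the Rademacher functions are hidden at $0$ but not at the constant $2$. Nor does $\frac12\|\cdot\|_2^2$ restricted to non-negative functions have (P). In that case $G\xi=\xi_+$, and the same sequence is hidden at $-1$ but not at $1$.

We turn to the data space. A bounded sequence $\{v_k\}$ is *uniformly weakly null* (cf. [14]) if
$$\lim_{n\to\infty}\ \sup_{|A|=n}\ \frac1n\Big\|\sum_{k\in A}v_k\Big\|=0.$$
Such a sequence is weakly null. The notion is preserved by subsequences, by bounded linear maps, and by adding a sequence that tends to zero in norm. The following is a pointwise, sequential variant of Milman's asymptotic smoothness [15].

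**Definition 2.3** The space $\mathcal Y$ has *property* (S) if, for every $s\ne0$ and every uniformly weakly null $\{v_k\}\subset\mathcal Y$,
$$\lim_{t\searrow0}\ \limsup_{k\to\infty}\frac{\|s+tv_k\|-\|s\|}{t}=0. \tag{2.6}$$

The upper limit in (2.6) is always non-negative and non-decreasing in $t$.

**Example 2.4** Every space whose norm is Fréchet differentiable away from zero has (S). So does $\ell^1$, by the Schur property. So does $c_0$, where $\limsup_k\|s+tv_k\|=\|s\|$ for small $t$.

The space $L^1(0,1)$ does not have (S): take $s$ supported in $(0,\frac12)$ and Rademacher functions on $(\frac12,1)$. Neither do $C[0,1]$ and $L^\infty(0,1)$: take $s=1$ and disjointly supported $v_k\ge0$ of norm one.

Uniformly weakly null sequences enter through the following Banach–Saks property. It is essentially known from the theory of super weakly compact sets [10]. We give a proof along the lines of [1, 8].

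**Lemma 2.5** *If $\Theta$ is a penalty, $u_k\rightharpoonup u$ and $\sup_k\Theta(u_k)<\infty$, then $\{u_k-u\}$ has a uniformly weakly null subsequence.*

*Proof* Write $u_A=|A|^{-1}\sum_{k\in A}u_k$. The numbers $\Theta(u_A)$ and $\|u_A-u\|$ are bounded uniformly in $A$. By Ramsey's theorem and a diagonal argument, we may assume that for each $m$ they converge to limits $\theta_m$ and $\nu_m$ as $\min A\to\infty$ with $|A|=2^m$.

Take such a set $A$ far out, and a second one $A'$ much further out. Weak lower semi-continuity of the norm gives $\|u_A-u_{A'}\|\ge\nu_m/2$. By (2.1), $\theta_{m+1}\le\theta_m-\varphi(\nu_m/2)/4$, and hence $\nu_m\to0$.

Given $\gamma>0$, choose $m$ and $k_0$ such that $\|u_A-u\|<\gamma$ whenever $|A|=2^m$ and $\min A>k_0$. Every finite set splits into such blocks and at most $k_0+2^m$ further indices. This proves the claim. □

## 3 The method

We use the hypotheses of [7, Theorem 4.7], with the smoothness of $\mathcal Y$ removed.

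**Assumption 1**

(a) $\mathcal X$ is reflexive, $\mathcal Y$ is a Banach space, $\Theta$ is a penalty, and $\xi_0\in\partial\Theta(x_0)$.

(b) $F$ is weakly closed, and its domain contains $B=\{x:\|x-x_0\|\le2\rho\}$.

(c) $x^\dagger$ minimizes $D_{\xi_0}\Theta(\cdot,x_0)$ among the solutions of (1.1), and $D_{\xi_0}\Theta(x^\dagger,x_0)\le\varphi(\rho)$.

(d) $L:B\to\mathcal L(\mathcal X,\mathcal Y)$ is continuous, and for some $0\le\eta<1/3$,
$$\|F(x')-F(x)-L(x)(x'-x)\|\le\eta\|F(x')-F(x)\|,\qquad x,x'\in B.$$

(e) $\mathcal N(L(x^\dagger))\subset\mathcal N(L(x))$ for all $x\in B$ with $\Theta(x)<\infty$.

(f) $\eta<\mu_0\le\mu_1<1-2\eta$ and $\tau>(1+\eta)/(\mu_0-\eta)$.

By (d), $F$ is continuous and bounded on $B$. Writing $L(x)h=L(x)(x_0+h-x)-L(x)(x_0-x)$ for $\|h\|\le2\rho$, we see that $L$ is bounded on $B$ as well. If $F(x_0)=y$, then $x^\dagger=x_0$ and the method stops at once. We exclude this trivial case.

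**Algorithm 1** Let $\|y^\delta-y\|\le\delta$ with $\delta\ge0$. For $n=0,1,\dots$ do the following.

1. Put $r_n=y^\delta-F(x_n)$. If $\|r_n\|\le\tau\delta$, set $n_\delta=n$ and stop.
2. Choose $\alpha_n>0$ such that the minimizer $x_{n+1}$ in (1.2) and $s_n=r_n-L(x_n)(x_{n+1}-x_n)$ satisfy
$$\mu_0\|r_n\|\le\|s_n\|\le\mu_1\|r_n\|. \tag{3.1}$$
3. Choose a subgradient $j_n$ of $\|\cdot\|^p/p$ at $s_n$ such that (1.3) gives $\xi_{n+1}\in\partial\Theta(x_{n+1})$.

Step 3 is possible by the subdifferential sum rule. For smooth $\mathcal Y$ this is the algorithm of [7]. We call any sequence it can produce a *run*.

Put $\lambda_n=\|s_n\|^{p-1}/\alpha_n$. Since the optimality condition for (1.2) is necessary and sufficient, the admissible steps are exactly those that satisfy (3.1) and
$$\xi_{n+1}=\xi_n+\lambda_nL(x_n)^*w_n,\qquad x_{n+1}=G\xi_{n+1},\qquad\lambda_n>0,\qquad w_n\text{ norms }s_n. \tag{3.2}$$

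We write $D_n=D_{\xi_n}\Theta(x^\dagger,x_n)$ and
$$\kappa=\mu_0-\eta-\frac{1+\eta}\tau>0,\qquad q_0=\frac{\mu_0-\eta}{1+\eta}>0,\qquad q=\frac{\mu_1+\eta}{1-\eta}<1.$$
The next estimates are essentially those of [7]. We include the proof to show that they need no smoothness.

**Proposition 3.1** *Under Assumption 1, every step of Algorithm 1 can be carried out and all iterates lie in $B$. For every step,*
$$\kappa\lambda_n\|r_n\|\le D_n-D_{n+1}, \tag{3.3}$$
$$q_0\|r_n\|\le\|r_{n+1}\|\le q\|r_n\|. \tag{3.4}$$
*For any two iterates with $l\le n$,*
$$|\langle\xi_n-\xi_l,x_n-x^\dagger\rangle|\le\frac8\kappa(D_l-D_n). \tag{3.5}$$

*Proof* Suppose that $D_n\le\varphi(\rho)$, so that $x_n\in B$, and that $\|r_n\|>\tau\delta$. By (d),
$$\|r_n-L(x_n)(x^\dagger-x_n)\|\le\eta\|r_n\|+(1+\eta)\delta\le(\mu_0-\kappa)\|r_n\|.$$
For any trial value of $\alpha_n$ with $\|s_n\|\ge\mu_0\|r_n\|$, (2.2) gives
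$$D_{n+1}-D_n\le\lambda_n\langle w_n,r_n-L(x_n)(x^\dagger-x_n)-s_n\rangle\le-\kappa\lambda_n\|r_n\|.$$
Such trial values are therefore bounded away from zero. The minimizer in (1.2) depends continuously on $\alpha_n$ in any Banach space $\mathcal Y$ [7, Lemma 2.2], and it tends to $x_n$ as $\alpha_n\to\infty$. Hence (3.1) can be met. This proves (3.3) and, by induction, the first assertion.

Condition (d) gives $\|r_{n+1}-s_n\|\le\eta(\|r_n\|+\|r_{n+1}\|)$, which implies (3.4). For $i<n$ it also gives
$$\|L(x_i)(x_n-x^\dagger)\|\le(1+\eta)\big(\|F(x_n)-F(x_i)\|+\|y-F(x_i)\|\big)\le8\|r_i\|.$$
Summing (3.2) and using (3.3) yields (3.5). □

By (3.4), a run is finite if $\delta>0$ and infinite if $\delta=0$. A *sequence of runs* will always mean runs $(x_n^k,\xi_n^k)$ with noise levels $0<\delta_k\to0$ and stopping indices $n_k$. For such a sequence, (3.3) and (3.4) show that $n_k\to\infty$. They also show that, for fixed $n$, $\liminf_k\|r_n^k\|>0$ and the sequences $\{\lambda_n^k\}_k$ and $\{\xi_n^k\}_k$ are bounded.

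The method has the *regularization property* if $x_{n_k}^k\to x^\dagger$ for every sequence of runs.

## 4 Convergence analysis

Assumption 1 is in force throughout this section.

### 4.1 The method with exact data

**Lemma 4.1** *Let $z_k=G\hat\xi_k\in B$ satisfy $F(z_k)\to y$ and $\langle\hat\xi_k-\xi_0,z_k-x^\dagger\rangle\to0$. Then $D_{\hat\xi_k}\Theta(x^\dagger,z_k)\to0$.*

*Proof* By (2.2), $D_{\hat\xi_k}\Theta(x^\dagger,z_k)=D_0-D_{\xi_0}\Theta(z_k,x_0)+o(1)$. Every weak subsequential limit of $\{z_k\}$ solves (1.1). Weak lower semi-continuity and Assumption 1(c) then give $\liminf D_{\xi_0}\Theta(z_k,x_0)\ge D_0$. □

The convergence for exact data in [7, Theorem 4.3] carries over to any data space.

**Lemma 4.2** *Every run with $\delta=0$ satisfies $D_n\to0$.*

*Proof* By (3.4), $F(x_n)\to y$. A weak subsequential limit $\hat x$ is thus a solution in $B$. By (d), $L(x^\dagger)(\hat x-x^\dagger)=0$, and by (e), $L(x_i)(\hat x-x^\dagger)=0$ for all $i$. Hence $\langle\xi_l-\xi_0,x_n-x^\dagger\rangle\to0$ for each fixed $l$. Since $\{D_n\}$ converges, (3.5) gives $\langle\xi_n-\xi_0,x_n-x^\dagger\rangle\to0$, and Lemma 4.1 applies. □

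### 4.2 A criterion

Every sequence of runs has a subsequence for which $d_l=\lim_kD_l^k$ exists for all $l$. We call $d=\lim_ld_l$ the *defect* of that subsequence.

**Proposition 4.3** *The regularization property holds if and only if every defect is zero. In that case every sequence of runs also satisfies $D_{n_k}^k\to0$ and $\Theta(x_{n_k}^k)\to\Theta(x^\dagger)$.*

*Proof* By (3.5), for $l\le m\le n_k$,
$$\big|D_m^k-\Theta(x^\dagger)+\Theta(x_m^k)\big|\le\frac8\kappa(D_l^k-D_m^k)+\|\xi_l^k\|\,\|x_m^k-x^\dagger\|. \tag{4.1}$$
If $d=0$, monotonicity gives $D_{n_k}^k\to0$, and hence $x_{n_k}^k\to x^\dagger$. Taking $m=n_k$ in (4.1) and letting first $k$ and then $l$ tend to infinity gives $\Theta(x_{n_k}^k)\to\Theta(x^\dagger)$. If all defects vanish, these limits hold along every sequence of runs, by the subsequence principle.

Conversely, assume the regularization property and let $d$ be a defect. Choose $m_k\to\infty$ so slowly that $m_k<n_k$ and $D_{m_k}^k\to d$. Put $\delta_k'=\|r_{m_k}^k\|/\tau>\delta_k$. By (3.4), $\delta_k'\to0$, and the first $m_k$ steps form a complete run for the same data with noise level $\delta_k'$. Hence $x_{m_k}^k\to x^\dagger$. Now (4.1) and lower semi-continuity of $\Theta$ give $d\le8(d_l-d)/\kappa$ for all $l$, so $d=0$. □

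### 4.3 Regularization property

**Theorem 4.4** *Let Assumption 1 hold, together with one of the following conditions:*

(i) *$\Theta$ has property* (P);

(ii) *$\mathcal Y$ has property* (S);

(iii) *$L(x)$ is compact for every $x\in B$;*

(iv) *$\|L(x)h\|\le C\|L(x^\dagger)h\|$ for some $C$ and all $x\in B$, $h\in\mathcal X$.*

*Then every sequence of runs satisfies $x_{n_k}^k\to x^\dagger$, $\Theta(x_{n_k}^k)\to\Theta(x^\dagger)$ and $D_{n_k}^k\to0$.*

As in [3, 7], we compare noisy runs with a run for exact data. The new difficulty is that the dual iterates need only converge weakly.

**Lemma 4.5** *Assume* (i), (ii) *or* (iii). *Every sequence of runs has a subsequence such that $x_n^k\to x_n$ and $\xi_n^k\rightharpoonup\xi_n$ for all $n$, where $(x_n,\xi_n)$ is a run with exact data.*

*Proof* By a diagonal argument, assume that $x_n^k\rightharpoonup x_n$, $\xi_n^k\rightharpoonup\xi_n$ and $\lambda_n^k\to\lambda_n$ for all $n$. Define $r_n$ and $s_n$ from $\{x_n\}$ and the exact data.

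We prove strong convergence by induction. Suppose that $x_i^k\to x_i$ for $i\le n$. Then $x_n=G\xi_n$ by (2.5), so $\zeta_k=\xi_n^k-\xi_n$ is hidden at $\xi_n$. We first claim that
$$u_k:=G(\xi_{n+1}+\zeta_k)\to G\xi_{n+1}. \tag{4.2}$$

Under (i) this is immediate. Otherwise, by Lemma 2.5, every subsequence has a further one along which $u_k\rightharpoonup u$ and $\{u_k-u\}$ is uniformly weakly null. By (2.3) and (3.2),
$$\varphi(\|u_k-G\xi_{n+1}\|)\le\langle\xi_n^k-\xi_0,u_k-u\rangle+o(1)=\sum_{i<n}\lambda_i\langle w_i^k,v_i^k\rangle+o(1),$$
where $v_i^k=L(x_i)(u_k-u)$. Under (iii), $v_i^k\to0$. Under (ii), we use $s_i^k\to s_i\ne0$ and
$$t\langle w_i^k,v_i^k\rangle\le\|s_i^k+tv_i^k\|-\|s_i^k\|$$
to deduce from (2.6) that $\limsup_k\langle w_i^k,v_i^k\rangle\le0$. This proves (4.2).

The sequence $\xi_{n+1}^k-\xi_{n+1}-\zeta_k$ is weakly null and differs from $\xi_{n+1}^k-\xi_n^k$ by a constant. Put $\hat s^k=r_n^k-L(x_n^k)(x_{n+1}-x_n^k)$. Then (2.3) and (4.2) give
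$$\begin{aligned}\varphi(\|x_{n+1}^k-u_k\|)&\le\langle\xi_{n+1}^k-\xi_n^k,x_{n+1}^k-x_{n+1}\rangle+o(1)\\&=\lambda_n^k\langle w_n^k,\hat s^k-s_n^k\rangle+o(1)\le\lambda_n^k\big(\|\hat s^k\|-\|s_n^k\|\big)+o(1).\end{aligned}$$
Since $\hat s^k\to s_n$ and $s_n^k\rightharpoonup s_n$, the upper limit of the right side is at most zero. Thus $x_{n+1}^k$ converges strongly, which completes the induction.

Finally, (3.1) passes to the limit, with $r_n\ne0$. Any weak* cluster point $w_n$ of $\{w_n^k\}_k$ norms $s_n$ and satisfies $\xi_{n+1}=\xi_n+\lambda_nL(x_n)^*w_n$. If $\lambda_n=0$, then $s_n=r_n$, contrary to (3.1). So (3.2) holds. □

*Proof of Theorem 4.4* By Proposition 4.3, it suffices to show that each defect $d$ vanishes. Under (i)–(iii), Lemma 4.5 and lower semi-continuity give $d_l\le D_{\xi_l}\Theta(x^\dagger,x_l)$ for a run with exact data. The right side tends to zero by Lemma 4.2.

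Under (iv), for $i<l<n_k$, Assumption 1(d) and (3.4) give
$$\|L(x_i^k)(x_l^k-x^\dagger)\|\le4C\|r_l^k\|\le4Cq^{l-i}\|r_i^k\|.$$
Hence, by (3.3),
$$\limsup_k|\langle\xi_l^k-\xi_0,x_l^k-x^\dagger\rangle|\le\frac{4C}\kappa\sum_{i<l}q^{l-i}(d_i-d_{i+1}).$$
The right side tends to zero as $l\to\infty$. Applying Lemma 4.1 to $\xi_l^{k(l)}$, with $k(l)$ growing sufficiently fast, gives $d=0$. □

## 5 Counterexamples

In all examples $L=F'$. The operators are defined on the whole space and are sequentially weak-to-weak continuous, hence weakly closed.

### 5.1 An $L^1$ fit with an $L^1$ penalty

Let $\mathcal X=L^2(0,1)^2\cong L^2(0,2)$ and $\mathcal Y=L^1(0,1)^3\cong L^1(0,3)$, and let $\Theta(x)=\frac12\|x\|_2^2+\|x\|_1$. Write $\bar u=\int_0^1u$ and $(Vz)(t)=\int_0^tz$. For $\varepsilon>0$ put
$$F(u,z)=\big(u,\ \varepsilon(1-\bar u)z,\ \varepsilon Vz\big),\qquad x^\dagger=(1,\varepsilon),\qquad y=F(x^\dagger),\qquad x_0=\xi_0=0. \tag{5.1}$$
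Both $F$ and all its derivatives $F'(x)$ are injective.

**Theorem 5.1** *Let $0<\mu_0\le\mu_1<1$ and $\tau>1/\mu_0$. Put $\kappa_0=(\mu_0-1/\tau)/2$ and $\theta=\kappa_0/32$. For every sufficiently small $\varepsilon$, problem* (5.1) *satisfies Assumption 1 with $\eta=8\varepsilon$, and there is $\delta_0>0$ with the following property.*

*Let $0<\delta<\delta_0$, and let $y^\delta-y=(\omega^1,\omega^2,\omega^3)$ have norm at most $\delta$. Suppose that $\omega^2\ne0$ a.e. and that $\sigma=\operatorname{sign}\omega^2$ satisfies $\|V\sigma\|_\infty\le\theta\delta$. Then every run satisfies*
$$\min_{0\le n\le n_\delta}\|x_n-x^\dagger\|_{L^1}\ge\varepsilon^2/12.$$

*Proof* We have $\varphi(t)=t^2/2$ and, for small $\varepsilon$, $D_0\le2$. So we may take $\rho=2$. The Taylor remainder of $F$ is $(0,-\varepsilon(\bar u'-\bar u)(z'-z),0)$. Its norm is at most $\varepsilon\|x'-x\|\,\|F(x')-F(x)\|$. Thus Assumption 1 holds for small $\varepsilon$, with $\eta=8\varepsilon$ and $\kappa\ge\kappa_0$.

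Put $\Lambda=2/(\kappa_0\theta)$, and require also that $6\varepsilon\Lambda\le1$ and $\varepsilon\le\theta/12$. From now on, $\delta$ is small compared with these constants.

Write $x_n=(u_n,z_n)$, $\xi_n=(\pi_n,\zeta_n)$ and $w_n=(w_n^1,w_n^2,w_n^3)$, where $|w_n^i|\le1$ a.e. The update (3.2) reads
$$\pi_{n+1}=\pi_n+\lambda_n\Big(w_n^1-\varepsilon\int w_n^2z_n\Big),\qquad\zeta_{n+1}=\zeta_n+\varepsilon\lambda_n\big((1-\bar u_n)w_n^2+V^*w_n^3\big).$$

*The initial steps.* Let $M$ be the first index with $\|r_M\|\le\theta$. Then $1\le M\le n_\delta$, and $\sum_{n<M}\lambda_n\le\Lambda$ by (3.3). Since $|\bar u_n|\le4$, we get $\|\zeta_n\|_\infty\le6\varepsilon\Lambda\le1$ for $n\le M$. Hence $z_n=0$ for $n\le M$, and the assertion holds for these $n$.

For $n<M$, the first two components of $s_n$ are $1+\omega^1-u_{n+1}$ and $\omega^2$. In particular $w_n^2=\sigma$. At a point where $u_{n+1}>u_n$ we have $w_n^1>0$, and so $u_{n+1}\le1+\omega^1$. The reverse inequalities hold where $u_{n+1}<u_n$. By induction, $u_n$ lies pointwise between $0$ and $1+\omega^1$ for $n\le M$. Therefore
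$$1-\bar u_n\ge-\delta,\qquad|1-u_n|\le1+|\omega^1|,\qquad|u_n|\le\Lambda\qquad(n\le M).$$
Since $\|1-u_M\|_1\le\theta+\delta$, it follows that $\|1-u_M\|_2^2\le\theta+(2+\Lambda)\delta$. Moreover, $x_1\ne x_0$ by (3.1). Thus $u_1\ne0$, which forces $\lambda_0>1$.

For numbers $c>0$, $\nu$ and $v=\operatorname{sign}(\nu)(|\nu|-1)_+$, the scalar Bregman distance from $v$ to $c$ equals $\frac12(c-v)^2+c(1-\nu+v)$. The quantity $1-\nu+v$ lies in $[0,2]$ and vanishes if $v>0$, so
$$0\le1-\nu+v\le2|c-v|/c. \tag{5.2}$$
Consequently
$$D_M\le\tfrac12\|1-u_M\|_2^2+2\|1-u_M\|_1+\tfrac12\varepsilon^2+2\varepsilon\le3\theta.$$

*The remaining steps.* For $i<n_\delta$ we have $|1-\bar u_i|\le\|r_i\|+\delta\le2\|r_i\|$. Also $\sum_{i<n_\delta}\lambda_i\le2/(\kappa_0\delta)$ by (3.3). Using (3.3) once more, we obtain for $M\le n\le n_\delta$
$$\begin{aligned}\frac1\varepsilon\int\zeta_n\sigma&\ge\sum_{i<M}\lambda_i(1-\bar u_i)-2\sum_{M\le i<n}\lambda_i\|r_i\|-\|V\sigma\|_1\sum_{i<n}\lambda_i\\&\ge1-\Lambda\delta-\frac{6\theta}{\kappa_0}-\frac{2\theta}{\kappa_0}\ge\frac12.\end{aligned}$$
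On the other hand, (5.2) gives $|\zeta_n-1-\varepsilon|\le3|z_n-\varepsilon|/\varepsilon$, and $|\int\sigma|\le\theta\delta$. Hence
$$\frac\varepsilon2-2\theta\delta\le\frac3\varepsilon\|z_n-\varepsilon\|_1,$$
which proves the assertion for small $\delta$. □

The noise in this theorem need not be specially designed. Suppose $\omega^2$ is constant on $N$ equal cells, with independent, equally likely signs. By Kolmogorov's inequality, the condition on $\sigma$ holds with probability at least $1-(N\theta^2\delta^2)^{-1}$.

For exact data, every run for (5.1) converges by Lemma 4.2. By Theorem 4.4, either of two small changes restores the regularization property. One may measure the data in $L^r$ with $1<r\le2$, or replace $|x|$ in the penalty by $\sqrt{x^2+\beta}$ with $\beta>0$. Both devices occur in the experiments of [7]. Theorem 5.1 shows that in general they cannot both be removed.

### 5.2 The admissible penalties

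**Theorem 5.2** *For a penalty $\Theta$ on a reflexive space, the following are equivalent.*

(a) *$\Theta$ has property* (P).

(b) *The regularization property holds for every problem with penalty $\Theta$ that satisfies Assumption 1.*

(c) *It holds for every such problem with $\mathcal Y=C[0,1]$, $F$ of class $C^\infty$, and $L=F'$.*

Here a problem includes the initial guess and the parameters $\mu_0,\mu_1,\tau$. To construct a counterexample, we insert a hidden sequence in a single step. The next lemma provides a step long enough to be compatible with the tangential cone condition.

**Lemma 5.3** *Let the weakly null sequence $\{\zeta_k\}$ be hidden at some point but not at every point, and let $C_*>0$. After passing to a subsequence, there are $\xi_0,\bar\xi,\tilde\xi,c\in\mathcal X^*$, $\tilde x\in\mathcal X$ and $\rho\ge1$ with the following properties, where $x_0=G\xi_0$, $\bar x=G\bar\xi$ and $b=\bar\xi-\xi_0$.*

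(i) *$\{\zeta_k\}$ is hidden at $\bar\xi$. The sequence $u_k=G(\tilde\xi+\zeta_k)$ converges weakly to $\tilde x$ and has no norm convergent subsequence.*

(ii) *$\tilde\xi-\bar\xi\in\operatorname{span}\{b,c\}$, $\langle c,\bar x-\tilde x\rangle=0$ and $\langle c,x_0-\tilde x\rangle=1$.*

(iii) *$D_{\xi_0}\Theta(\tilde x,x_0)\le\varphi(\rho)$ and $R:=\langle b,\tilde x-\bar x\rangle\ge C_*\rho$.*

*Proof* Choose a line $\xi(t)=\xi(0)+ta$ such that $\{\zeta_k\}$ is hidden at $\xi(0)$ but not at $\xi(1)$. The function $\psi(t)=\langle a,G\xi(t)\rangle$ is non-decreasing by (2.3), and $|\psi(t)|\le C(1+|t|)$ by (2.4).

Whenever the sequence is not hidden at $\xi(t)$, select a subsequence along which $G(\xi(t)+\zeta_k)$ stays away from $G\xi(t)$ and has a weak limit $\tilde x_t$. By (2.5), no further subsequence converges in norm. By (2.3), (2.4) and weak lower semi-continuity,
$$\|\tilde x_t-G\xi(t)\|\le C,\qquad D_{\xi(t)}\Theta(\tilde x_t,G\xi(t))\le C,$$
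with $C$ independent of $t$.

Put $\gamma=\langle a,\tilde x_1\rangle-\psi(0)$. Along the subsequence chosen for $t=1$, (2.3) gives
$$\limsup_k\varphi\big(\|G(\xi(1)+\zeta_k)-G(\xi(0)+\zeta_k)\|\big)\le\gamma.$$
The second sequence converges in norm and the first does not, so $\gamma>0$.

Now consider triples $(t_0,t_1,t_2)$ such that $\{\zeta_k\}$ is hidden at $\xi(t_1)$ but not at $\xi(t_2)$. Set
$$R=(t_1-t_0)\big(\langle a,\tilde x_{t_2}\rangle-\psi(t_1)\big),\qquad D=D_{\xi(t_0)}\Theta(\tilde x_{t_2},G\xi(t_0)).$$
By (2.2), $D\le C+(t_2-t_0)(\langle a,\tilde x_{t_2}\rangle-\psi(t_0))$. We claim that $R/\sqrt{1+D}$ can be made arbitrarily large.

If $\liminf_{t\to\infty}|\psi(-t)|/t=0$, take the triple $(-t,0,1)$. Then $R=\gamma t$, while $D=o(t^2)$ along a sequence $t\to\infty$.

Otherwise, $\psi(-t)\le-\gamma't$ for some $\gamma'>0$ and all large $t$. Take $(-2t,-t,1)$ if the sequence is hidden at $\xi(-t)$, and $(t,0,-t)$ if it is not. In both cases $R\ge t(\gamma't-C)$ and $D=O(t^2)$. This proves the claim.

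Fix a triple with $R\ge C_*\rho$, where $\rho=\max\{1,\sqrt{(1+D)/\varphi(1)}\}$. Put $\bar\xi=\xi(t_1)$, $\tilde\xi=\xi(t_2)$ and $\tilde x=\tilde x_{t_2}$. Then (i) holds.

The $u_k$ do not all lie on one line. Hence there are $c\in\mathcal X^*$ and $x$ with $\Theta(x)<\infty$ such that $\langle c,\bar x-\tilde x\rangle=0<\langle c,x-\tilde x\rangle$. Consider the continuous function
$$g(h)=\langle c,G(\xi(t_0)+hc)-\tilde x\rangle.$$
The minimizing property of $G$ gives
$$h\langle c,x-G(\xi(t_0)+hc)\rangle\le D_{\xi(t_0)}\Theta(x,G\xi(t_0)),$$
so $\liminf_{h\to\infty}g(h)>0$. Thus $hg(h)=1$ for some $h>0$.

Put $\xi_0=\xi(t_0)+hc$. Then $\langle b,\tilde x-\bar x\rangle=R$, and (2.2) gives $D_{\xi_0}\Theta(\tilde x,x_0)\le D+1\le\varphi(\rho)$. This is (iii). Since $b=(t_1-t_0)a-hc$ with $t_1\ne t_0$, dividing $c$ by $g(h)$ gives (ii). □

*Proof of Theorem 5.2* Theorem 4.4 gives (a)⇒(b), and (b)⇒(c) is trivial. Suppose that (P) fails for a sequence $\{\zeta_k\}$. Put $\Gamma=\sup\|\zeta_k\|$ and apply Lemma 5.3 with $C_*=72\Gamma$. By (2.2), $D_{\xi_0}\Theta(\bar x,x_0)\le D_{\xi_0}\Theta(\tilde x,x_0)-R$. So both $\bar x$ and $\tilde x$ lie within $\rho$ of $x_0$.

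We construct the problem in $\mathcal Y=\mathbb R\times c_0\times\mathbb R\times c_0$ with the norm
$$\|(y^1,y^2,y^3,y^4)\|=\max\{|y^1|+\|y^2\|_\infty,\ |y^3|,\ \|y^4\|_\infty\}.$$
This suffices. By the Banach–Mazur theorem, $\mathcal Y$ embeds isometrically in $C[0,1]$. By the Hahn–Banach theorem, a run remains a run after the embedding.

*The operator.* Define $T,K:\mathcal X\to c_0$ by $Th=(\langle\zeta_i,h\rangle)_i$ and $Kh=(2^{-i}\langle\zeta_i,h\rangle)_i$. Both have norm at most $\Gamma$, they have the same null space, and $K$ is compact. Let $\ell(x)=\langle c,x-\tilde x\rangle$. Choose a smooth $\chi$ with $|\chi'|\le3$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For a large number $N$ put $y=0$ and
$$F(x)=\big(\langle b,x-\tilde x\rangle,\ \chi(\ell(x))T(x-\bar x),\ N\ell(x),\ K(x-\tilde x)\big).$$
For $x,x'\in B$, only the second component has a Taylor remainder, namely
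$$\big[\chi(\ell(x'))-\chi(\ell(x))\big]T(x'-\bar x)-\chi'(\ell(x))\big(\ell(x')-\ell(x)\big)T(x-\bar x).$$
Its norm is at most $18\Gamma\rho|\ell(x')-\ell(x)|\le\frac R{4N}\|F(x')-F(x)\|$. We take
$$\eta=\frac R{4N},\qquad\mu_0=\frac R{2N},\qquad\mu_1=\frac{2R}N$$
and any $\tau>(1+\eta)/(\mu_0-\eta)$. Here $N$ is so large that $\eta<\frac13$, $q<\frac12$ and $N>|\langle b,x_0-\tilde x\rangle|+\Gamma\rho+1$.

Where $\ell<\frac12$, the derivative of $F$ is the compact operator $Ah=(\langle b,h\rangle,0,N\langle c,h\rangle,Kh)$. The solution set is $\tilde x+\mathcal N(A)$. Hence $x^\dagger$ exists, $D_0\le\varphi(\rho)$ and $F'(x^\dagger)=A$. Also $\mathcal N(A)\subset\mathcal N(F'(x))$ for all $x$. Thus Assumption 1 holds.

*The first step.* Put $\xi_1^k=\bar\xi+\zeta_k$ and $x_1^k=G\xi_1^k$, so that $x_1^k\to\bar x$. Choose $0<\delta_k\to0$ so slowly that
$$\|x_1^k-\bar x\|+\|A(u_k-\tilde x)\|=o(\delta_k). \tag{5.3}$$
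Use the data $(0,\delta_ke_k,0,0)$, where $e_k$ is the $k$th unit vector. For large $k$ we have $\|r_0^k\|=N$. The linearized residual at $x_1^k$ is
$$s_0^k=\big(\langle b,\tilde x-x_1^k\rangle,\ \delta_ke_k-T(x_1^k-\bar x),\ -N\ell(x_1^k),\ K(\tilde x-x_1^k)\big).$$
It tends to $(R,0,0,K(\tilde x-\bar x))$, and $\|K(\tilde x-\bar x)\|\le2\Gamma\rho<R$.

By (5.3), for large $k$ the entry of largest modulus in the second component is the $k$th, and it is positive. So $w_0^k=(1,e_k,0,0)$ norms $s_0^k$. Furthermore, $\xi_1^k=\xi_0+F'(x_0)^*w_0^k$ and $\|s_0^k\|/\|r_0^k\|\to R/N\in(\mu_0,\mu_1)$. By (3.1) and (3.2), this is an admissible first step. Continue the run in any admissible way.

*The later steps.* For $n\ge1$ we have $N|\ell(x_n^k)|\le\|r_n^k\|<N/2$, so $F'(x_n^k)=A$. By Lemma 5.3(ii) and (3.3),
$$\xi_{n_k}^k=\tilde\xi+\zeta_k+A^*y_k^*,\qquad\|y_k^*\|=O(1/\delta_k).$$
The point $x_{n_k}^k$ minimizes $\Theta-\langle\xi_{n_k}^k,\cdot\rangle$, and $Ax^\dagger=A\tilde x$. Hence, by (5.3),
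$$\begin{aligned}D_{n_k}^k&\ge\Theta(x^\dagger)-\Theta(u_k)-\langle\xi_{n_k}^k,x^\dagger-u_k\rangle\\&=D_{\tilde\xi+\zeta_k}\Theta(x^\dagger,u_k)+\langle y_k^*,A(u_k-\tilde x)\rangle\ \ge\ \varphi(\|u_k-x^\dagger\|)-o(1).\end{aligned}$$
Since $\{u_k\}$ has no norm convergent subsequence, $\liminf D_{n_k}^k>0$. By Proposition 4.3, the regularization property fails. □

### 5.3 The admissible data spaces

**Theorem 5.4** *A Banach space $\mathcal Y$ has property* (S) *if and only if the regularization property holds for every problem with data in $\mathcal Y$ that satisfies Assumption 1. If* (S) *fails, a counterexample with quadratic $F$ and $L=F'$ exists for any prescribed $0<\mu_0\le\mu_1<1$ and $\tau>1/\mu_0$.*

We first construct a solution space that is adapted to a given sequence and carries a uniformly convex function.

**Lemma 5.5** *Let $\{v_k\}$ be uniformly weakly null, with infinite-dimensional closed span $\mathcal Y_1$. Then there exist:*

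- *a reflexive space $\mathcal Z$ and a weakly null sequence $\{h_k\}$ in its unit ball;*
- *operators $T,K\in\mathcal L(\mathcal Z,\mathcal Y_1)$ with $Th_k=v_k$ and with $K$ compact and injective;*
- *a penalty $\Psi\ge0$ on $\mathcal Z$ with $\Psi(th_k)=t^2/2$ for $|t|\le1$.*

*Proof* In $E=\mathcal Y_1\times\ell^2$, the sequence $h_k=(v_k,e_k)$ is weakly null. Hence $W=\{\sum a_kh_k:\|a\|_1\le1\}$ is weakly compact. Let $\|\cdot\|_n$ be the gauge of $2^nW+2^{-n}B_E$, where $B_E$ is the unit ball. Put
$$\mathcal Z=\Big\{z\in E:\ \|z\|^2:=\sum_{n\ge1}\|z\|_n^2<\infty\Big\}.$$
By [2, Lemma 1], $\mathcal Z$ is a reflexive Banach space, it is continuously embedded in $E$, and its unit ball contains $W$. Consequently $h_k\rightharpoonup0$ in $\mathcal Z$.

Let $T$ and $P$ be the coordinate projections to $\mathcal Y_1$ and $\ell^2$. Set $\Psi(z)=\frac12\|Pz\|_2^2$ on $W$ and $\Psi=\infty$ elsewhere. This function is lower semi-continuous. To obtain (2.1), it suffices to show that $\|z\|\to0$ whenever $z=\sum a_kh_k\in2W$ and $\|a\|_2\to0$.

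For each $\gamma>0$ there is $C_\gamma$ with $\|\sum_{k\in A}v_k\|\le\gamma|A|+C_\gamma$ for all finite $A$. Integrating over the level sets of the positive and negative parts of $a$ gives
$$\Big\|\sum a_kv_k\Big\|\le\gamma\|a\|_1+2C_\gamma\|a\|_\infty.$$
Thus $\|z\|_E\to0$. Since $\|z\|_n\le\min\{2^{1-n},2^n\|z\|_E\}$, it follows that $\|z\|\to0$.

Finally, $E$ is separable, so some sequence $\{g_i\}$ in the unit ball of $\mathcal Z^*$ separates points. Take a normalized basic sequence $\{b_i\}$ in $\mathcal Y_1$ and put $Kz=\sum2^{-i}\langle g_i,z\rangle b_i$. □

*Proof of Theorem 5.4* Sufficiency is Theorem 4.4(ii). Suppose that (2.6) fails for a unit vector $e$ and a sequence $\{v_k\}$, and let $f$ norm $e$. Subtract $\langle f,v_k\rangle e$ from $v_k$, rescale, and pass to a subsequence. We then have $\langle f,v_k\rangle=0$, $\|v_k\|\le1$ and $\|e+v_k/k\|\ge1+\beta/k$ for some $\beta\in(0,1]$. By convexity,
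$$\|e+tv_k\|\ge1+\beta t\qquad\text{for }t\ge1/k. \tag{5.4}$$
In particular $\|v_k\|\ge\beta$, so Lemma 5.5 applies.

On $\mathcal X=\mathbb R\times\mathcal Z$ with the sum norm, put
$$\Theta(t,z)=\tfrac12t^2+\Psi(z)+\tfrac12(|t|+\|z\|)^2,\qquad F(t,z)=-te+\varepsilon(tTz+Kz).$$
Take $y=0$, $x_0=(1,0)$ and $\xi_0=(2,0)$. Since $\langle f,F(t,z)\rangle=-t$, the only solution is $x^\dagger=0$, and $F'(0)$ is injective. We have $D_0=1$; fix $\rho$ with $\varphi(\rho)\ge1$.

The Taylor remainder is $\varepsilon(t'-t)T(z'-z)$, so we may take $\eta=4\rho\varepsilon\|T\|$. For small $\varepsilon$, Assumption 1 holds with $\kappa\ge\kappa_0:=(\mu_0-1/\tau)/2$ and $q_0\ge\mu_0/2$. Moreover, $\|F(x)\|\le2\|x\|$ on $B$.

Put $\delta_k=\|Kh_k\|^{1/2}+1/k$. For large $k$, consider any run $x_n=(t_n,z_n)$, $\xi_n=(\pi_n,\zeta_n)$ with data $\delta_kv_k$ and noise level $\delta_k$. Then $|t_n|=|\langle f,r_n\rangle|\le\|r_n\|$ and
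$$\zeta_{n+1}=\zeta_n+\varepsilon\lambda_n(t_nT+K)^*w_n.$$

Define $\theta>0$ by $\theta^2=\kappa_0\beta(1-\mu_1)/4$, and let $M$ be the first index with $\|r_M\|\le\theta$. Then $1\le M\le n_k$. For $n\le M$, (3.3) gives $\|\zeta_n\|\le C\varepsilon$, with $C$ independent of $\varepsilon$ and $k$. Also (3.4) gives $\|r_n\|\ge\mu_0\theta/2$, and hence $\|x_n\|\ge\mu_0\theta/5$. On the other hand,
$$\langle\zeta_n,z_n\rangle\ge\Theta(t_n,z_n)-\Theta(t_n,0)\ge\tfrac12\|x_n\|\,\|z_n\|.$$
Fix $\varepsilon<1$ so small that also $C\varepsilon<\mu_0\theta/10$. Then $z_n=0$ for $n\le M$. It follows that $\pi_n=2t_n$ for these $n$, and that $D_M=t_M^2\le\theta^2$.

For $n<M$ we have $s_n=t_{n+1}e+\delta_kv_k$, and
$$2(t_n-t_{n+1})=\lambda_n\langle w_n,e\rangle,\qquad t_{n+1}\langle w_n,e\rangle\ge\|s_n\|-\delta_k>0.$$
By induction, $0<t_{n+1}<t_n\le1$. Now (5.4) gives $\|s_n\|\ge t_{n+1}+\beta\delta_k$, and therefore $\langle w_n,v_k\rangle\ge\beta$. Since $t_1\le\|s_0\|\le\mu_1(1+\delta_k)$, we also have $\lambda_0\ge2(1-t_1)\ge1-\mu_1$.

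We estimate the steps from $M$ onward, and all terms containing $K$, by (3.3). For large $k$ this gives
$$\langle\zeta_{n_k},h_k\rangle\ge\varepsilon\Big(\beta(1-\mu_1)-\frac{\theta^2}{\kappa_0}-\frac{\|Kh_k\|}{\kappa_0\delta_k}\Big)\ge\frac{\varepsilon\beta(1-\mu_1)}2=:\gamma.$$
Since $x^\dagger=0$ and $\Theta(0)=0$, we have $D_{n_k}=\max_x\{\langle\xi_{n_k},x\rangle-\Theta(x)\}$. The choice $x=(0,\gamma h_k/2)$ yields $D_{n_k}\ge\gamma^2/4$. By Proposition 4.3, the regularization property fails. □
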